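# The Hardness of Reasoning about Almost All Probabilistic and Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula in the probabilistic and causal languages with summation of van der Zander, Bläser, and Liśkiewicz (2023) can be evaluated over random variables of any finite range. We ask how likely it is to hold in a uniformly random model when the range is large. For formulas that condition on values of variables, as in standard notation, we prove that this probability always converges. Deciding whether the limit is positive is complete for $\mathtt{succ}\exists\mathbb R$, both for joint distributions and for causal Bayesian networks on a given graph. Two random variables suffice for hardness. By contrast, satisfiability over unrestricted finite ranges is known to be undecidable. No comparison has to be excluded as critical: every expression either vanishes identically or, after rescaling, converges to a nonzero polynomial in independent normal and exponential variables, and this polynomial is computable in exponential time.

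## 1 Introduction

Deciding what holds in most models can be much easier than deciding what holds in all of them. First-order validity over finite structures is undecidable. Yet every relational first-order sentence holds in almost all or in almost no large structures [Glebskii et al., 1969; Fagin, 1976], and telling the two cases apart is PSPACE-complete [Grandjean, 1983].

We ask the corresponding question for the languages of van der Zander et al. [2023]. They compare expressions built from probabilities by arithmetic and by summation over the range $\{0,\dots,c-1\}$ of the random variables. Because of the summation operator, one formula makes sense for all $c$. For example,

$$\big(\mathbb P(Y{=}0\mid X{=}0)-\mathbb P(Y{=}0\mid X{=}1)\big)\cdot\sum_z\mathbb P(z)\big(\mathbb P(Y{=}0\mid X{=}0,z)-\mathbb P(Y{=}0\mid X{=}1,z)\big)<0 \tag{1}$$

says that adjusting for $Z$ reverses the association between $X$ and $Y$. Both (1) and its negation are satisfiable, which says nothing about how common the reversal is. Suppose we draw the conditional probability tables of the graph with edges $Z\to X$, $Z\to Y$, $X\to Y$ uniformly at random. Then the probability of (1) tends to $1/4$ as $c\to\infty$ (Example 3.3).

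Does every formula have such a limit? Can one decide whether the limit is positive? To our knowledge, neither question has been considered before.

**Our Contribution.** We answer both questions for the probabilistic and the interventional language. Our one syntactic restriction is that conditions assign values to variables, as in (1) and in the back-door and front-door formulas. The event whose probability is taken may be any Boolean combination. Let $\mu_c(\varphi)$ be the probability that a uniformly random model with range $c$ satisfies $\varphi$. In the interventional case, the causal graph is part of the input.

**Theorem 1.1 (Main).** *The limit $\mu(\varphi)=\lim_{c\to\infty}\mu_c(\varphi)$ always exists. The problems $\mathrm{ASat}_{\it prob}$ and $\mathrm{ASat}_{\it interven}$ of deciding whether $\mu(\varphi)>0$ are $\mathtt{succ}\exists\mathbb R$-complete. Hardness holds for conjunctions of two strict inequalities over two random variables without conditional probabilities.*

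Van der Zander et al. anticipated $\mathtt{succ}\exists\mathbb R$-complete problems that do not arise as succinct versions of $\exists\mathbb R$-complete ones. Our problems are of this kind. Their inputs do not bound the size of a model, and the exponentially many real unknowns appear only as fluctuations of a random table.

The main difficulty is cancellation. Conditional probabilities under a sum have unboundedly many denominators, so an expression has an infinite asymptotic expansion whose leading terms may cancel. We prove that, unless the expression is identically zero, this happens for only polynomially many orders.

**Previous Work on Satisfiability and Limit Laws.** Without summation, satisfiability is NP-complete for linear terms [Fagin et al., 1990] and $\exists\mathbb R$-complete for polynomial terms [Mossé et al., 2024]. Summation over a fixed range raises the complexity to $\mathtt{succ}\exists\mathbb R$; see [Bläser et al., 2024; 2025] for refinements, including prescribed graphs. Ibeling et al. [2024] observed that unrestricted ranges lead to undecidability, by the theorem of Li [2023] on conditional independence implication. This applies to our languages, where an independence statement is the vanishing of a sum of squares. The resulting picture is as follows.

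| Does $\varphi$ hold in … | Complexity | Source |
|---|---|---|
| some model of a fixed range? | $\mathtt{succ}\exists\mathbb R$-complete | van der Zander et al. [2023] |
| some model of some finite range? | undecidable | Li [2023]; Ibeling et al. [2024] |
| a positive fraction of large models? | $\mathtt{succ}\exists\mathbb R$-complete | Theorem 1.1 |
| almost all large models? | co-$\mathtt{succ}\exists\mathbb R$-complete | Corollary 3.2 |

Known limit laws for logics with proportions or averages exclude critical thresholds [Keisler and Lotfallah, 2009] or impose continuity conditions [Koponen and Weitkämper, 2023; Adam-Day et al., 2025]. Benedikt and Zhukovskii [2026] study concentration of terms. These logics have quantifiers or suprema, which ours lack. Their laws, however, do not determine the sign of a difference of two terms with the same leading behavior, as is needed in (1). The prior probability of particular properties, such as Simpson's paradox or near-unfaithfulness, has been studied for fixed dimensions [Pavlides and Perlman, 2009; Uhler et al., 2013].

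Several of our tools are adapted from earlier work. Lemma 4.1 is a version of the central limit theorem of Janson and Nowicki [1991]. The reduction to connected patterns in Lemma 4.2 is the one used for subgraph counts, e.g., by Kolaitis and Kopparty [2013]. Lemma 5.1 combines the linear independence of homomorphism densities [Lovász, 2012] with barren nodes [Shachter, 1986]. Lemma 6.1 uses the inexact repeated squaring of Schaefer and Štefankovič [2024].

**Structure of the Paper.** Sections 2 and 3 define the problems. Section 4 approximates expressions by polynomials in asymptotically independent coordinates, and Section 5 bounds the cancellation. Section 6 proves Theorem 1.1. The proofs for Section 4 are in the appendix.

## 2 Preliminaries

**Syntax.** The random variables $X_1,\dots,X_n$ take values in $[c]=\{0,\dots,c-1\}$. An atom has the form $X_i=x$, where $x$ is a constant or a dummy variable. Expressions are given by

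$$f::=\mathbb P([\alpha]\delta\mid\delta')\ \big|\ f+f\ \big|\ f-f\ \big|\ f\cdot f\ \big|\ \textstyle\sum_x f .$$

The event $\delta$ is a Boolean combination of atoms. The intervention $\alpha$ and the condition $\delta'$ are possibly empty conjunctions of atoms, and no random variable occurs twice in $\alpha\wedge\delta'$. A formula of $\mathcal L_{\it interven}$ is a Boolean combination of inequalities $f\le f'$ with all dummy variables bound. In $\mathcal L_{\it prob}$, all interventions are empty.

We write $s$ for the input length. Our random models are invariant under permutations of the values. We may therefore assume that the constants are the elements of $[k]$, where $k,n\le s$, and we consider only $c\ge k$.

**Semantics.** A model consists of *tables*. Each table has at most $n$ positions, some of which are its *own* positions.

- For $\mathcal L_{\it prob}$ there is one table, the joint distribution of the variables in the formula. All its positions are own positions.
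- For $\mathcal L_{\it interven}$ the input includes a DAG on $X_1,\dots,X_n$. There is one table for each $X_i$, with an own position for $X_i$ and a further position for each parent. Nodes that the formula does not mention act as latent variables.

A *cell* is a table together with a value for each position. Cells of a table that agree outside the own positions form a *row*. A *model* $u$ assigns a positive number to each cell so that every row has average 1. The probability stored in a cell $e$ is $u_e$ divided by the length of its row. Thus $u=1$ is the uniform model. Models with zeros have measure zero and can be ignored. Interventions are evaluated by truncated factorization.

Consider a primitive $\mathbb P([\alpha]\delta\mid\delta')$ whose dummy variables have values $\mathbf x$. Let $\mathbf H$ be the set of random variables occurring in neither $\alpha$ nor $\delta'$. Let $\mathcal T$ be the set of tables that are not intervened on and have a position in $\mathbf H$. The other tables cancel, so the primitive equals $A/B$, where

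$$A=\operatorname*{avg}_{\mathbf h\in[c]^{\mathbf H}}\ [\delta(\mathbf x,\mathbf h)]\prod_{T\in\mathcal T}u_T(\mathbf x,\mathbf h),\qquad B=\operatorname*{avg}_{\mathbf h\in[c]^{\mathbf H}}\ \prod_{T\in\mathcal T}u_T(\mathbf x,\mathbf h).\tag{2}$$

Here $[\delta]$ is the truth value of $\delta$. By distributivity, every expression is a signed sum of at most $2^s$ terms

$$\sum_{\mathbf x\in[c]^m}\ \prod_{j=1}^r\frac{A_j(\mathbf x)}{B_j(\mathbf x)},\qquad m,r\le s.\tag{3}$$

We write $f\equiv0$ if $f$ vanishes in all models of all ranges.

In a *random model*, the rows are independent and uniform on their simplices. Equivalently, we draw independent standard exponential weights $w_e$ and put $u_e=w_e/\bar w_e$, where $\bar w_e$ is the average weight in the row of $e$. Asymptotic notation refers to $c\to\infty$, and implied constants may depend on everything except $c$. Running times and $\mathrm{poly}(\cdot)$ bounds have absolute constants.

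**Complexity Notation.** The class $\mathtt{succ}\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the reals described by Boolean circuits. We use two known facts.

**(F1)** $\mathtt{succ}\exists\mathbb R$ equals nondeterministic exponential time on real RAMs [Bläser et al., 2024, Lemma 2]. In particular, it contains every problem that reduces in time $2^{\mathrm{poly}(s)}$ to the existential theory of the reals.

**(F2)** The following problem is $\mathtt{succ}\exists\mathbb R$-complete [van der Zander et al., 2023, Section 6]. Given Boolean circuits that list equations of the forms $x_i=1/8$, $x_i+x_j=x_l$, and $x_ix_j=x_l$, decide whether the system has a solution with all $x_i\in[-1/8,1/8]$.

## 3 Asymptotic Satisfiability Problems

The problem $\mathrm{ASat}_{\it prob}$ receives $\varphi\in\mathcal L_{\it prob}$. The problem $\mathrm{ASat}_{\it interven}$ receives $\varphi\in\mathcal L_{\it interven}$ and a DAG. Both ask whether $\mu(\varphi)>0$.

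In Section 4 we define a family $\xi^{(c)}$ of statistics of the weights. It depends only on $k$ and the shapes of the tables. It converges to a family $\xi$ of independent variables, each standard exponential or nondegenerate centered normal. The convergence law and the upper bound rest on the following theorem.

**Theorem 3.1.** *Given an expression $f$ without free dummy variables, one can in time $2^{\mathrm{poly}(s)}$ either establish that $f\equiv0$, or compute $\kappa\in\frac12\mathbb Z$ and a nonzero polynomial $p$ with rational coefficients such that*

$$\|c^{-\kappa}f-p(\xi^{(c)})\|_2\to0 .$$

In particular, an equation has limit probability 1 if it holds in all models of all ranges, and limit probability 0 otherwise. Since $\mu(\neg\varphi)=1-\mu(\varphi)$, Theorem 1.1 also gives:

**Corollary 3.2.** *For both languages, deciding whether $\mu(\varphi)=1$ is complete for co-$\mathtt{succ}\exists\mathbb R$.*

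**Example 3.3.** For formula (1), put $a_z=u_Z(z)$, $b_{iz}=u_X(i\mid z)-1$, and $d_{iz}=u_Y(0\mid i,z)-1$. The second factor of (1) equals $c^{-2}\sum_z a_z(d_{0z}-d_{1z})$. The first factor exceeds it by $c^{-2}\sum_z a_z(b_{0z}d_{0z}-b_{1z}d_{1z})$, up to an error of order $c^{-2}$ in probability. After multiplication by $c^{3/2}$, these two quantities converge to independent normal variables $N_1,N_2$ of variance 4. Hence the limit probability of (1) is $\Pr[N_1(N_1+N_2)<0]=1/4$.

## 4 Coordinates for Random Models

Let $L_0=1,L_1,L_2,\dots$ be the Laguerre polynomials. They have rational coefficients and are orthonormal for the standard exponential distribution.

A *pattern* $\pi$ consists of a finite vertex set $V$ and a set of edges with positive integer labels $\ell(e)$. An edge is a formal cell whose positions carry vertices or constants, at least one of them a vertex. Every vertex must lie in an edge. The pattern is *connected* if it is nonempty and its edges are linked through shared vertices. Define

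$$S_\pi=\sum_{\sigma}\prod_e L_{\ell(e)}(w_{\sigma(e)}),$$

where $\sigma$ ranges over the injections $V\to[c]\setminus[k]$.

The family $\xi^{(c)}$ consists of the weights of all cells with values in $[k]$, together with one statistic $c^{-|V|/2}S_\pi$ for each isomorphism class of connected patterns.

**Lemma 4.1.** *Every finite subfamily of $\xi^{(c)}$ converges, in distribution and with all moments, to independent random variables. The limit of $c^{-|V|/2}S_\pi$ is centered normal with variance $|\mathrm{Aut}(\pi)|$.*

A *polynomial statistic of size $\ell$* is a sum of at most $2^\ell$ terms

$$a\,c^{-r}\sum_{\mathbf x\in[c]^m}[\chi(\mathbf x)]\;w_{e_1(\mathbf x)}\cdots w_{e_d(\mathbf x)} .$$

The positions of the cells $e_j(\mathbf x)$ carry dummy variables or constants, and $\chi$ is a Boolean combination of equalities between dummy variables and constants. The numbers $r,m,d$, the bit length of the integer $a$, and the length of $\chi$ are at most $\ell$.

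**Lemma 4.2.** *In time $2^{\mathrm{poly}(s,\ell)}$, a polynomial statistic $g$ of size $\ell$ can be written as a finite sum*

$$g=\sum_{\kappa\in\frac12\mathbb Z}c^\kappa p_\kappa(\xi^{(c)}),$$

*where the $p_\kappa$ are rational polynomials that do not depend on $c$. If $\kappa$ is the largest index with $p_\kappa\ne0$, then $\|g\|_2=\Theta(c^\kappa)$.*

Expressions are not polynomial in the weights, but they can be approximated to any order. We need this for a slightly larger class of distributions. Fix a finite set $E_0$ of cells and positive numbers $W_e$ for $e\in E_0$, both independent of $c$. For $t\in[0,1]$, define the law $\nu_t$ as follows. Each $e\in E_0$ has weight $W_e$. Every other weight, independently, is 1 with probability $t$ and standard exponential otherwise. The random model is the case $E_0=\emptyset$, $t=0$, and norms refer to it unless stated otherwise.

**Lemma 4.3.** *Given $f$ and $J\ge1$, one can compute in time $2^{\mathrm{poly}(s,J)}$ a polynomial statistic $f_J$ of size $\mathrm{poly}(s,J)$ and degree at most $s^2J^2$ such that*

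$$\|f-f_J\|_2=O(c^{\,s-J/2})$$

*under every law $\nu_t$.*

These lemmas compute the expansion of $f$ to any prescribed order. They do not tell us when to stop, and they leave open that a nonzero $f$ is smaller than every power of $1/c$. The next section settles both points.

## 5 A Polynomial Bound on Cancellation

We first show that a nonzero expression vanishes only to polynomial order at the uniform model. We then transfer this bound to random models.

**Diagrams.** A *diagram* $\Gamma$ with roots $a_1,\dots,a_m$ is a finite multiset of formal cells, called edges. Their positions carry constants, roots, or *hidden vertices*. Every hidden vertex lies in an edge, and we identify diagrams that differ by a renaming of hidden vertices. Edges are always counted with multiplicity, and $|\Gamma|$ is their number.

Given real numbers $v_e$ for the cells and values for the roots, let $\langle\Gamma\rangle_v$ be the average of $\prod_{e\in\Gamma}v_e$ over all assignments of values to the hidden vertices. Unlike in Section 4, the assignments need not be injective. The *components* of $\Gamma$ are the classes of edges linked through hidden vertices, so an edge without hidden vertices is a component by itself. The value $\langle\Gamma\rangle_v$ is the product of the values of the components.

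An edge is *barren* if its own positions carry hidden vertices, each of which occurs exactly once in the diagram. A diagram without barren edges is *reduced*. Let $u$ be a model and $y=u-1$, so that the rows of $y$ sum to zero. Deleting a barren edge does not change $\langle\Gamma\rangle_u$, and $\langle\Gamma\rangle_y=0$ unless $\Gamma$ is reduced.

**Lemma 5.1.** *For any finite set of reduced diagrams $\Lambda$ without roots and all sufficiently large $c$, the functions $y\mapsto\langle\Lambda\rangle_y$ are linearly independent on the tables with zero row sums.*

*Proof.* Substitute $y_e=v_e-\bar v_e$ with unconstrained $v$. Then

$$\langle\Lambda\rangle_y=\sum_{S\subseteq\Lambda}(-1)^{|S|}\langle\Lambda_S\rangle_v,$$

where $\Lambda_S$ places fresh hidden vertices in the own positions of each edge in $S$. For $S\ne\emptyset$, the diagram $\Lambda_S$ is not reduced. A nontrivial relation among the $\langle\Lambda\rangle_y$ would therefore give a nontrivial relation among polynomials $\langle\Gamma\rangle_v$ for distinct diagrams $\Gamma$.

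In that relation, take a diagram $\Gamma$ with the most hidden vertices and assign them distinct values outside $[k]$. The resulting monomial occurs in $\langle\Gamma\rangle_v$. Any diagram with at most as many hidden vertices that produces this monomial equals $\Gamma$. So the monomial cannot cancel, a contradiction. ∎

**Lemma 5.2.** *Let $G\ne0$ be a Laurent polynomial in variables $\beta_i$ over $\mathbb Q[c,c^{-1}]$ whose monomials $\beta^e$ all satisfy $\sum_i|e_i|\le D$. Let $\beta^e$ be one of them with inclusion-maximal support. Then the expansion of $G$ in the variables $\varepsilon_i=\beta_i-1$ contains a monomial $\varepsilon^j$ of degree at most $2D^2$ such that $j_i>D$ whenever $e_i<0$.*

*Proof.* Set $\beta_i=1$ outside the support of $e$. By maximality, the coefficient of $\beta^e$ is unchanged. For $i$ in the support, let $R_i=\{0,\dots,2D\}$ if $e_i>0$, and $R_i=\{D+1,\dots,2D\}$ if $e_i<0$.

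We claim that on the integers $b\in[-D,D]$, the indicator of $b=e_i$ is a rational linear combination of the functions $b\mapsto\binom bj$ with $j\in R_i$. For $e_i>0$ this is polynomial interpolation. For $e_i<0$, all these functions vanish on $0\le b\le D$. Moreover, the matrix with entries $\binom{-r}{j}$, for $1\le r\le D$ and $j\in R_i$, is invertible, because $(-1)^j\binom{-r}{j}=\binom{j+r-1}{r-1}$ is a polynomial in $j$ of degree $r-1$. This proves the claim.

Since $\binom bj$ is the coefficient of $\varepsilon_i^j$ in $\beta_i^b$, the coefficient of $\beta^e$ is a linear combination of the coefficients of the monomials $\varepsilon^j$ with $j\in\prod_iR_i$. One of these is therefore nonzero. ∎

From now on, let $D=2s^2$.

**Proposition 5.3.** *If $f\not\equiv0$, there is $q\le2D^3$ such that the part of degree $q$ of the Taylor expansion of $f(1+y)$ at $y=0$ is*

$$\sum_\Lambda\Phi_\Lambda(c)\,\langle\Lambda\rangle_y .\tag{4}$$

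*Here $\Lambda$ ranges over the reduced diagrams with $q$ edges and no roots. The $\Phi_\Lambda$ are Laurent polynomials with exponents at least $-s^2$, and not all of them are zero.*

*Proof.* For each number of roots, introduce a formal variable $\beta_\Gamma$ for every connected reduced diagram with at most $D$ edges. It stands for the positive number $\langle\Gamma\rangle_u$. The *size* of a Laurent monomial $\prod\beta_\Gamma^{e_\Gamma}$ is $\sum|e_\Gamma|\,|\Gamma|$. Call the monomial *full* if every root occurs in some $\Gamma$ with $e_\Gamma<0$.

*Step 1: a normal form.* We show that

$$f=\sum_{m\le s}\ \operatorname*{avg}_{a_1,\dots,a_m\in[c]}G_m(\beta),\tag{5}$$

where each $G_m$ is invariant under permutations of its $m$ roots and is a combination of full monomials of size at most $D$. The coefficients are Laurent polynomials in $c$ with exponents at least $-s^2$.

Start from (2) and (3). Each truth value $[\delta]$ is an integer combination of products of equality indicators. Such a product either vanishes or identifies some summation indices with one another or with constants. After these identifications, regard the remaining dummy variables of (3) as roots. Each numerator and each denominator becomes the value of a diagram, and renormalizing the sums to averages contributes a power of $c$ with exponent at least $-s^2$. Altogether these diagrams have at most $2s^2$ edges. Deleting barren edges and factoring into components gives monomials of size at most $D$.

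If a monomial is not full, some root occurs in no factor with negative exponent. Averaging over this root turns it into a hidden vertex of the union of the factors with positive exponent. Again delete barren edges, factor, and cancel. The size does not grow and the number of roots drops, so we eventually reach full monomials. Finally, average over permutations of the roots. This gives (5).

Since $f\not\equiv0$, there is a largest $m$ with $G_m\ne0$.

*Step 2: a small diagram with heavy roots.* Let $\gamma_\Gamma$ be a formal variable standing for $\langle\Gamma\rangle_y$. Monomials in these variables correspond bijectively to reduced diagrams whose components have at most $D$ edges. Expanding $u=1+y$ gives the substitution

$$\varepsilon_\Gamma:=\beta_\Gamma-1=\gamma_\Gamma+\sum_{\emptyset\ne S\subsetneq\Gamma}\gamma^S .\tag{6}$$

Here $\gamma^S$ is the monomial of $S$ if $S$ is reduced, and is zero otherwise.

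For a root $a$, let $\deg_a\Gamma$ be the number of edges containing $a$, and extend $\deg_a$ additively to monomials. By induction on $|\Gamma|$, equation (6) can be inverted: $\gamma_\Gamma$ is a polynomial in the $\varepsilon$'s without constant term, and each of its monomials has $\deg_a$ at most $\deg_a\Gamma$.

All monomials of $G_m$ are full. By Lemma 5.2, its expansion in the $\varepsilon$'s therefore has a monomial of degree at most $2D^2$ with $\deg_a>D$ for every root $a$. This monomial arises, under the inverse substitution, from a monomial in the expansion of $G_m$ in the $\gamma$'s. The latter has at most as many factors and at least as large $\deg_a$. So the expansion of $G_m$ in the $\gamma$'s has a nonzero coefficient at a reduced diagram $\Lambda$ with at most $2D^3$ edges in which every root lies in more than $D$ edges.

*Step 3: the diagram does not cancel.* We obtain the Taylor expansion of (5) by expanding every $G_{m'}$ in the $\gamma$'s and turning the roots into hidden vertices. Diagrams that cease to be reduced contribute zero. Let $\Lambda^\circ$ be the diagram obtained from $\Lambda$. It is reduced, since its former roots occur more than once.

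Call a hidden vertex *heavy* if it lies in more than $D$ edges. Components have at most $D$ edges before the roots are hidden, so only former roots can be heavy. The diagram $\Lambda^\circ$ has $m$ heavy vertices. Hence it receives no contribution from $G_{m'}$ with $m'<m$. Within $G_m$, it arises only from the diagrams obtained by permuting the roots of $\Lambda$, and by symmetry these all have the same coefficient. Thus $\Phi_{\Lambda^\circ}\ne0$, and we take $q=|\Lambda|$. ∎

Put $K=s^2+2sD^3$.

**Lemma 5.4.** *If $f\not\equiv0$, there are a finite set $E_0$ of cells and positive numbers $W_e$, $e\in E_0$, with the following property. Extended by 1 outside $E_0$, they form a model $W$ for every large $c$, and $|f(W)|=\Omega(c^{-K})$.*

*Proof.* By Proposition 5.3 and Lemma 5.1, there are a range $c_0$ and tables $y$ with zero row sums on which (4) is nonzero. Extend $y$ by zeros to all ranges $c\ge c_0$. If $\Lambda$ has $h\le sq$ hidden vertices, this multiplies $\langle\Lambda\rangle_y$ by $(c_0/c)^h$. Hence the coefficient of $\tau^q$ in $f(1+\tau y)$ is a nonzero Laurent polynomial in $c$ with exponents at least $-K$.

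Split the sums in (2) and (3) according to which indices are equal to one another or to values below $c_0$. This writes $f(1+\tau y)$ as a polynomial in $c$, $c^{-1}$, $\tau$, and finitely many reciprocals $1/B$. Every factor of $B$ in (2) involves an averaged index, so $B\in1+c^{-1}\tau\,\mathbb R[c^{-1},\tau]$.

Thus $f(1+\tau y)$ has a convergent Laurent expansion at $c=\infty$ whose coefficients are polynomials in $\tau$. By the first paragraph, the coefficient of $c^{-j}$ is a nonzero polynomial for some $j\le K$. Choose a small $\tau$ that is not one of its zeros, and let $W=1+\tau y$. ∎

The model $W$ is far from a typical one. To connect the two, we interpolate with the laws $\nu_t$. Put

$$J_1=2(K+s+1),\qquad d_1=s^2J_1^2,\qquad K'=K+sd_1 .$$

All three numbers are polynomial in $s$.

**Proposition 5.5.** *If $f\not\equiv0$, then $\|f_J\|_2=\Omega(c^{-K'})$ for every $J\ge J_1$.*

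*Proof.* Define $\nu_t$ using $E_0$ and $W$ from Lemma 5.4. Under $\nu_t$, a weight outside $E_0$ has $r$-th moment $t+(1-t)r!$. Splitting sums by equalities between indices, we obtain for large $c$ a finite sum

$$\mathbb E_{\nu_t}f_J=\sum_j a_{J,j}(t)\,c^{-j},\tag{7}$$

where each $a_{J,j}$ is a polynomial of degree at most $\deg f_J$.

By Lemma 4.3, for each $t\in[0,1]$ and $J\ge J_1$, the value (7) differs from $\mathbb E_{\nu_t}f$ by $O(c^{-K-1})$. Therefore $a_{J,j}=a_{J_1,j}$ for all $j\le K$. In particular, these polynomials have degree at most $d_1$, however large $J$ is.

At $t=1$ we have $\mathbb E_{\nu_1}f=f(W)$. By Lemma 5.4, one of the polynomials $a_{J,j}$ with $j\le K$ is nonzero. So for some $i\le d_1$, the coefficient of $t^i$ in (7) has absolute value $\Omega(c^{-K})$.

On the other hand, expanding the product measure $\nu_t$ in $t$ shows that this coefficient equals

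$$\sum_{|I|=i}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\ \mathbb E\big[f_J\ \big|\ w=W\text{ on }E_0,\ w=1\text{ on }I'\big].\tag{8}$$

Here $I$ ranges over sets of cells outside $E_0$, and all weights that are not fixed are exponential.

As a function of the fixed weights, each conditional expectation is a polynomial of degree at most $\deg f_J$ in at most $|E_0|+i$ variables. Its $L^2$-norm is at most $\|f_J\|_2$. Such polynomials form a finite-dimensional space independent of $c$, so each term of (8) is $O(\|f_J\|_2)$, uniformly in $I$ and $I'$. There are $O(c^{si})$ terms. Hence $\|f_J\|_2=\Omega(c^{-K-sd_1})$. ∎

## 6 Proof of the Main Theorem

We first derive the convergence law and membership in $\mathtt{succ}\exists\mathbb R$, and then prove hardness.

*Proof of Theorem 3.1.* Take $J=2(K'+s+1)$, so that $\|f-f_J\|_2=O(c^{-K'-1})$. Compute the polynomials $p_\kappa$ of $f_J$ by Lemma 4.2. Since $J=\mathrm{poly}(s)$, this takes time $2^{\mathrm{poly}(s)}$.

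If $p_\kappa=0$ for all $\kappa\ge-K'$, then $\|f_J\|_2=o(c^{-K'})$, and $f\equiv0$ by Proposition 5.5. Otherwise, output the largest $\kappa$ with $p_\kappa\ne0$, together with $p=p_\kappa$. Both $f-f_J$ and the lower terms of $f_J$ are $o(c^\kappa)$ in $L^2$. ∎

**Convergence and Membership.** The truth of $\varphi$ is a Boolean function of the signs of expressions $f^1,\dots,f^r$. Apply Theorem 3.1 to each of them. Replace $f^i$ by 0 if $f^i\equiv0$, and by its polynomial $p^i$ otherwise. This yields a quantifier-free formula $\psi$ over the reals of size $2^{\mathrm{poly}(s)}$.

The coordinates of $\xi$ that occur in $\psi$ have a joint density, which is positive exactly on a set of the form $\mathcal O=(0,\infty)^a\times\mathbb R^b$. Thus $p^i(\xi)\ne0$ almost surely. By Lemma 4.1 and the continuous mapping theorem, the vector of signs converges in distribution, and

$$\mu_c(\varphi)\longrightarrow\Pr[\psi(\xi)] .$$

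The limit is positive if and only if some point of $\mathcal O$ satisfies $\psi$ and is a zero of none of the $p^i$. Indeed, such points form an open set, and the remaining solutions of $\psi$ form a null set. This condition is an existential sentence computable in exponential time. By (F1), both problems belong to $\mathtt{succ}\exists\mathbb R$.

**Hardness.** Nontrivial equations have limit probability zero, so we need a complete problem with strict inequalities. A *succinct quartic form* is a polynomial

$$Q(z)=\sum_{j\in\{0,1\}^M}\big(\sigma_+(j)-\sigma_-(j)\big)\,z_{b^1(j)}z_{b^2(j)}z_{b^3(j)}z_{b^4(j)},$$

given by a Boolean circuit that computes the bits $\sigma_\pm(j)$ and the indices $b^l(j)\in\{0,1\}^N$.

**Lemma 6.1.** *Given succinct quartic forms $Q_1,Q_2$, it is $\mathtt{succ}\exists\mathbb R$-hard to decide whether the open cone $\{Q_1<0,\ Q_2<0\}$ is nonempty.*

*Proof.* Take an instance of (F2). Let $F$ be the sum of the squared residuals of its equations and of the equations $x_i^2+\hat x_i^2=1/64$, where the $\hat x_i$ are new variables. Then $F$ has degree four and tends to infinity with the norm of its argument. Its minimum is attained, and is zero exactly for yes-instances.

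Suppose that $F$, with denominators cleared, has $r$ variables and coefficients of bit length $b$. Quantifier elimination describes its image by univariate integer polynomials with coefficients of bit length $b\,2^{O(r)}$ [Basu et al., 2006, Theorem 14.16]. The minimum is an endpoint of the image, so it is a root of a nonzero one of these polynomials. Hence we can compute, in binary, an at most exponentially large $L$ such that $\min F=0$ or $\min F\ge2^{-2^L}$.

With new variables $v_0,\dots,v_L$, consider the system

$$F+(v_0-\tfrac14)^2+\sum_{i<L}(v_{i+1}-v_i^2)^2<\frac{v_L^2}{64},\qquad v_L^2<1.\tag{9}$$

If $F$ has a zero, exact repeated squaring of $v_0=1/4$ satisfies (9).

Conversely, assume (9), and put $\rho=|v_L|/8<1/8$ and $\theta_i=2^{-2^i-1}$. We claim that $|v_i|\le\theta_i+2\rho$. This holds for $i=0$, and inductively

$$|v_{i+1}|\le(\theta_i+2\rho)^2+\rho\le2\theta_i^2+8\rho^2+\rho\le\theta_{i+1}+2\rho .$$

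For $i=L$ we get $6\rho\le\theta_L$. Thus $F<\rho^2<2^{-2^L}$, and so $\min F=0$.

Move all terms of (9) to the left, multiply by $64^2$, and homogenize to degree four with a new variable. The resulting open cone is nonempty if and only if (9) is solvable. Each square contributes a bounded number of monomials with bounded integer coefficients. A polynomial-size circuit can therefore list them, with repetitions, in the required form. ∎

**Proposition 6.2.** *Both $\mathrm{ASat}_{\it prob}$ and $\mathrm{ASat}_{\it interven}$ are $\mathtt{succ}\exists\mathbb R$-hard under the restrictions of Theorem 1.1.*

*Proof.* We reduce from Lemma 6.1, using random variables $X$ and $Y$. In the probabilistic case, let $R(x,a)=\mathbb P(X{=}x\wedge Y{=}a)$. In the interventional case, take the graph $X\to Y$ and let $R(x,a)=\mathbb P([X{=}x]Y{=}a)$. For $0\le i<N$, $e\in\{0,1\}$, and $b\in\{0,1\}^N$, define

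$$\Delta_{i,e}(x)=R(x,4i+2e)-R(x,4i+2e+1),\qquad Z_b=\sum_x\prod_{i<N}\Delta_{i,b_i}(x).$$

*The vector $(Z_b)_b$ is asymptotically normal.* Up to a common positive factor, $R(x,a)$ is the weight of its cell in the first case, and the entry of $u$ in the second. After this rescaling, the summands for different $x$ are independent and identically distributed, with moments bounded uniformly in $c$. Exchanging the values $4i+2e$ and $4i+2e+1$ of $Y$ preserves their distribution and changes the sign of $\Delta_{i,e}$ only. So the summands are centered, and uncorrelated for different $b$. Their variances tend to $2^N$. By Lyapunov's theorem, a positive multiple of $Z=(Z_b)_b$ converges to a standard normal vector in $\mathbb R^{2^N}$.

*The forms can be evaluated at $Z$ by short expressions.* Let $\lambda=\mathbb P(X{=}0)\,\mathbb P(X{=}1)>0$, and for $e\in\{0,1\}$ put

$$I_e(x)=\mathbb P(X{=}x\wedge X{=}e)\cdot\mathbb P(X{=}1-e)=\lambda\,[x=e].$$

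Introduce a dummy variable for every node of the circuit of $Q\in\{Q_1,Q_2\}$. Sum, over all these variables, the product of the following factors:

- $I_0(g)+I_1(g)$ for each input node $g$;
- for each gate, the sum over the rows of its truth table of the product of the corresponding $I_e$ at its inputs and output;
- $I_1(\sigma_+)-I_1(\sigma_-)$;
- $\sum_x\prod_{i<N}\big(I_0(b^l_i)\Delta_{i,0}(x)+I_1(b^l_i)\Delta_{i,1}(x)\big)$ for $l=1,\dots,4$.

Only correct Boolean evaluations of the circuit contribute, one for each input $j$, and all carry the same power of $\lambda$. We obtain an expression $f^Q$ of polynomial size whose value is a positive multiple of $Q(Z)$.

Let $\varphi$ be $f^{Q_1}<0\wedge f^{Q_2}<0$. It holds exactly when $Z$ lies in the cone. If the cone is empty, then $\mu(\varphi)=0$. Otherwise the cone is a nonempty open set, and $\mu(\varphi)$ is at least its standard normal measure, which is positive. ∎

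This completes the proof of Theorem 1.1.

## 7 Discussion

Over unrestricted finite ranges, validity in the languages with summation is undecidable. We have shown that validity in almost all large models is decidable, and is exactly as hard as validity over a fixed range. Every formula is asymptotically equivalent to a computable semialgebraic condition on exponentially many independent random variables.

The restriction on conditions cannot simply be dropped from Theorem 3.1. For a random joint distribution of $X$ and $Y$, the average over $x$ of

$$\mathbb P\big(Y{=}0\mid X{=}x\wedge Y{\in}\{0,1\}\big)\cdot\mathbb P\big(Y{=}0\mid X{=}x\wedge Y{\in}\{0,2\}\big)$$

tends to $\mathbb E\big[w_0^2/((w_0+w_1)(w_0+w_2))\big]=\pi^2/3-3$, which is irrational. A decision procedure for disjunctive conditions would have to compare integrals of this kind exactly. We leave convergence and decidability for that extension open, as well as the counterfactual level, where the tables no longer determine the semantics.

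## Appendix: Missing Proofs in Section 4

### A.1 Proof of Lemma 4.1

The cells with all values in $[k]$ occur in no $S_\pi$, so their weights are independent of the pattern statistics.

Let $\pi_1,\dots,\pi_r$ be connected patterns with $v$ vertices in total. Expand $\mathbb E\prod_iS_{\pi_i}$ over tuples of injections. The $L_j$ with $j\ge1$ are centered, so a tuple contributes only if every cell hit by one injection is also hit by another. Every value that is used is then used at least twice. Tuples that use fewer than $v/2$ values contribute $o(c^{v/2})$ in total. In the remaining tuples, each value in use is used by exactly two injections.

In such a tuple, each edge of $\pi_i$ shares its cell with exactly one other pattern, its partner. Two edges with a common vertex have the same partner. By connectivity, the patterns are matched in pairs with identical images. By orthonormality, the contribution is 1 if the labels agree in every pair, and 0 otherwise.

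Thus $c^{-v/2}\,\mathbb E\prod_iS_{\pi_i}$ tends to the sum, over all perfect matchings of $\{1,\dots,r\}$, of the product of the numbers of isomorphisms between matched patterns. By Wick's formula, these are the moments of the stated independent normal variables. The method of moments completes the proof. ∎

### A.2 Proof of Lemma 4.2

Split each sum according to which dummy variables are equal to one another or to constants. The condition $\chi$ is constant on each part, and each part is a sum over injections into $[c]\setminus[k]$. Factor out the weights of cells with values in $[k]$. Expand the power of every other weight in Laguerre polynomials. Vertices that lie in no edge with a positive label contribute a polynomial in $c$. This writes $g$ as a combination of statistics $S_\pi$ whose coefficients are polynomials in $c$, $c^{-1}$, and the factored weights.

Suppose that $\pi$ is the disjoint union of nonempty patterns $\pi_1$ and $\pi_2$. The difference $S_{\pi_1}S_{\pi_2}-S_\pi$ is a sum over pairs of injections with overlapping images. The expansion above turns it into a combination of patterns with fewer vertices and no larger label sum. By induction on the number of vertices, every $S_\pi$ is a polynomial over $\mathbb Q[c]$ in the statistics of connected patterns. Each of its monomials has degree in $w$ at most the label sum of $\pi$. Rescaling the connected statistics by $c^{-|V|/2}$ gives the required form.

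All patterns involved have label sum at most $\ell$ and at most $s\ell$ vertices. So there are $2^{\mathrm{poly}(s,\ell)}$ patterns, overlaps, and monomials, and all exponents of $c$ are polynomially bounded. We tabulate the polynomials in order of the number of vertices. At each of the at most $s\ell$ stages, bit lengths grow by a factor of at most $2^{\mathrm{poly}(s,\ell)}$. This proves the time bound.

Finally, Lemma 4.1 gives $\|p_\kappa(\xi^{(c)})\|_2\to\|p_\kappa(\xi)\|_2$ for each $\kappa$, and this limit is positive whenever $p_\kappa\ne0$. ∎

### A.3 Proof of Lemma 4.3

Fix a law $\nu_t$. Write $U=O_*(c^{-a})$ if $\|U\|_r=O(c^{-a})$ for every finite $r$, uniformly in the values of the dummy variables. By the inequalities of Minkowski and Hölder, such bounds are preserved by averages and multiply under products.

*Concentration.* Let $B(w)$ be the average in (2) with $w$ in place of $u$. We claim that

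$$B(w)-1=O_*(c^{-1/2}).$$

Every cell in the product contains a coordinate of $\mathbf h$. So only a fraction $O(1/c)$ of the tuples $\mathbf h$ involve $E_0$, and these contribute $O_*(c^{-1})$. For the other tuples, $U_{\mathbf h}=\prod_Tw_T(\mathbf x,\mathbf h)-1$ is centered, because its factors come from different tables.

Two variables $U_{\mathbf h}$ and $U_{\mathbf h'}$ can share a cell only if $\mathbf h$ and $\mathbf h'$ agree in some coordinate. Hence $\mathbb E\,U_{\mathbf h_1}\cdots U_{\mathbf h_{2r}}$ vanishes unless the graph of such agreements has no isolated vertex. In that case the graph contains a forest with $r$ edges, which happens for a fraction $O(c^{-r})$ of the choices. This proves the claim. The same argument gives $\bar w_e-1=O_*(c^{-1/2})$.

We have $u_e\le2w_e+c^n[\bar w_e<1/2]$, and the probability of $\bar w_e<1/2$ is smaller than every power of $1/c$. So $u_e=O_*(1)$. It follows that $u_e-w_e=u_e(1-\bar w_e)=O_*(c^{-1/2})$, and therefore $B-1=O_*(c^{-1/2})$.

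*Approximation.* Let $\iota(b)=\sum_{j<J}(1-b)^j$, so that $1/b-\iota(b)=(1-b)^J/b$. Put $\tilde u_e=w_e\,\iota(\bar w_e)$, and define $\tilde A,\tilde B$ by (2) with $\tilde u$ in place of $u$. Since $0\le A/B\le1$, we have

$$u_e-\tilde u_e=u_e(1-\bar w_e)^J=O_*(c^{-J/2}),\qquad \frac AB-A\,\iota(B)=\frac AB(1-B)^J=O_*(c^{-J/2}).$$

Together these give $A/B-\tilde A\,\iota(\tilde B)=O_*(c^{-J/2})$.

Obtain $f_J$ by replacing every primitive with $\tilde A\,\iota(\tilde B)$. By (3), there are at most $2^sc^s$ products of at most $s$ primitives, so $f-f_J=O_*(c^{s-J/2})$. Each $\tilde u_e$ has degree at most $J$, and each replaced primitive has degree at most $sJ^2$. Thus $\deg f_J\le s^2J^2$. Multiplying out gives a polynomial statistic of size $\mathrm{poly}(s,J)$ within the stated time. ∎
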